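# The price of feasible momentum in smooth convexly constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap way of adding momentum to the projected gradient method is to project only gradient steps and to shorten the momentum step until it is feasible. The heavy-ball curve search of Donnini and Mansueto works in this way. We determine how much acceleration any such strategy can deliver. Consider first-order methods that perform $N$ charged operations. At most $M$ of these are projections or gradient evaluations at arbitrary extrapolated points. The others are projections of (averaged) gradient steps, taken at feasible points with steplength at most $\bar\eta\ge 1/L$. For convex objectives with $L$-Lipschitz gradient and a minimizer within distance $D$, we prove that the optimal worst-case error is, up to absolute constants,
$$\frac{LD^2}{N\min\{N,\,(M+1)\sqrt{L\bar\eta}\}}.$$
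The lower bound holds on a cube, for every rule selecting the momentum, even if gradients at feasible points are free. The matching method needs no feasibility tests. It also yields a globally convergent curve search for nonconvex problems that uses only ordinary projected gradient directions and has an accelerated local rate on every closed convex set.

**AMS classification:** 90C25; 90C30; 90C60

## 1. Introduction

We study problems of the form
$$\min f(x)\quad\text{s.t. } x\in\Omega, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $\Omega$ is nonempty, closed and convex. The Euclidean projection $\Pi_\Omega$ is available, and we regard it as the dominant cost. Norms are Euclidean, and $f^\star$ denotes the optimal value.

Suppose that $f$ is convex, $\nabla f$ is $L$-Lipschitz and a minimizer lies within distance $D$ of the starting point. Then $N$ projected gradient steps with steplength $1/L$ give an error of at most $LD^2/(4N)$ [20, Theorem 7]. Momentum improves this to $O(LD^2/N^2)$, but the known optimal schemes change what is projected. They take the gradient step from a possibly infeasible point [2], project the extrapolated point as well [5], or project combinations of iterates and gradients computed at different points [1, 17, 21].

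Donnini and Mansueto [6] avoid these devices. They project only the gradient step, as in the spectral projected gradient method SPG [3], and add Polyak's heavy-ball term [18] afterwards. Feasibility is restored by backtracking along a quadratic curve. One of their aims is to save the second projection that the momentum would otherwise require, as it does in [15]. They prove global convergence and report good numerical results, but give no rate.

This raises two questions. Can momentum that is never projected accelerate at all? If it cannot, how often must it be projected? For nonconvex problems, deterministic first-order methods cannot improve on the worst-case order of projected gradient, even for quadratic objectives [12]. The questions therefore concern convex problems and local rates. We prove the following.

1. The formula in the abstract is the optimal error (Theorem 2.2). With $\bar\eta=O(1/L)$ it equals $\Theta(LD^2/(N(M+1)))$. Unprojected momentum then gains at most a constant factor, and the rate $1/N^2$ requires a constant fraction of the operations to act on extrapolated points.
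2. For $M=0$ and $\bar\eta=1/L$, momentum does not even improve the constant of projected gradient (Example 3.1).
3. Long steps remove the obstruction. For convex quadratics on any closed convex set, convex combinations of ordinary projected gradient steps attain the rate $1/N^2$. Used inside the curve search of [6], they give global convergence for nonconvex $f$ and a local linear rate of optimal order (Section 5).

The closest positive result we know is that of Bok and Altschuler [4]. Their long projected gradient steps give the rate $N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$, which is optimal for predetermined schedules without momentum [14]. They also point out that Chebyshev steps do not extend to constrained quadratics. Lower bounds with free gradients and restricted access to $\Omega$ are known for linear minimization oracles [13] and sparse projections [8]. We know of none for exact projections combined with arbitrary feasible momentum.

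Several ingredients are borrowed. The polynomial view of quadratic problems is classical [16], as are hard instances built from a smoothed maximum [11]. The link between convex combinations of Euler steps and nonnegative coefficients is familiar from strong stability preserving integrators [9]. Our method builds on the coupling and gradient averaging of [1, 17, 21] and on the averaging of long steps in [7]. Its outer loop follows [10], with the projection used in [5].

Section 2 defines the model and states the main theorem. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 returns to curve searches, and Section 6 concludes.

## 2. Preliminaries

### 2.1 The Curve Search Method

At a feasible point $x_k$, the method SCS of [6] computes
$$d_k=\Pi_\Omega[x_k-\eta_k\nabla f(x_k)]-x_k$$
and a combination $s_k$ of $d_k$ and $x_k-x_{k-1}$. It then backtracks along
$$\gamma_k(t)=x_k+td_k+t^2(s_k-d_k),\qquad t\in[0,1], \tag{2}$$
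until the trial point is feasible and satisfies an Armijo condition. This is a Bézier curve, so it lies in the convex hull of $x_k$, $x_k+d_k/2$ and $x_k+s_k$.

### 2.2 A Model for Feasible Momentum

**Definition 2.1.** Fix $\bar\eta>0$. A *run* from $x_0\in\Omega$ maintains an affine subspace $\mathcal V$, initially $\{x_0\}$, and enlarges it by finitely many operations of three types.

- **(F)** *Feasible gradient.* Add the direction $\nabla f(y)$ for some $y\in\Omega\cap\mathcal V$.
- **(P)** *Projected gradient step.* Add the point $\Pi_\Omega[z]$, where $z$ is a convex combination of points $y-\eta\nabla f(y)$ with $y\in\Omega\cap\mathcal V$ and $\eta\in[0,\bar\eta]$.
- **(E)** *Exterior operation.* For an arbitrary $y\in\mathcal V$, add either the point $\Pi_\Omega[y]$ or the direction $\nabla f(y)$.

The run returns a point of $\Omega\cap\mathcal V$. It is an *$(N,M,\bar\eta)$-run* if it has at most $N$ operations of type (P) or (E), of which at most $M$ are of type (E).

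The choices in a run may depend on complete knowledge of $f$ and $\Omega$. Thus function values, constraint values, line and curve searches, subspace minimization and randomization are all free.

Both SPG and SCS, monotone or not, produce runs with $M=0$, where $\bar\eta$ bounds the spectral steplengths. The methods of [1, 2, 15] produce runs with $M$ proportional to $N$.

**Theorem 2.2.** Let $L,D>0$, $N\ge1$, $0\le M\le N$ and $q=L\bar\eta\ge1$. Put
$$\mathcal R=\frac{LD^2}{N\min\{N,(M+1)\sqrt q\}}.$$
Call an instance $(f,\Omega,x_0)$ *admissible* if $f$ is convex, $\nabla f$ is $L$-Lipschitz and some minimizer lies within distance $D$ of $x_0$.

1. There is an admissible instance, with $\Omega$ an axis-parallel cube, on which every $(N,M,\bar\eta)$-run returns a point with $f(x)-f^\star\ge\mathcal R/15000$.
2. On every admissible instance, Algorithm 2 below is an $(N,M,\bar\eta)$-run and returns a point with $f(x)-f^\star\le10^6\,\mathcal R$. It uses at most $N$ gradients and $N$ function values.

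The constants have not been optimized. The dimension and the side of the cube depend on the parameters.

### 2.3 Two Polynomial Inequalities

For $h\ge4$ and a polynomial $Q$, write $\|Q\|_h=\max_{\zeta\in[1-h,-1]}|Q(\zeta)|$. The next two lemmas are proved in Appendix A.

**Lemma 2.3.** Let $Q$ have degree at most $K$ and nonnegative coefficients. If $\|Q\|_h\le Q(1)$, then $Q'(1)\le 2KQ(1)/\sqrt h$.

**Lemma 2.4.** Let $a=2/h$, and let $\lambda_1,\dots,\lambda_K\in(a,1)$ be the Chebyshev nodes of $[a,1]$. Then $\sum_i1/\lambda_i\le K/\sqrt a$, and every $Q$ of degree less than $K$ satisfies
$$\|Q\|_h^2\le2\sum_iQ(1-h\lambda_i)^2 .$$

## 3. Lower Bounds for Feasible Momentum

The obstruction comes from bounds that barely affect the objective but block extrapolation. A projected gradient step crosses only those bounds that are within its reach. The following example shows this in the simplest case.

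**Example 3.1.** Let $\Omega=\mathbb R_+^{N+2}$, with coordinates indexed by $0,\dots,N+1$, and let $f(x)=\langle c,x\rangle$. For $i\le N$ put $c^i=\varepsilon$ and $\tau_i=i\bar\eta$. Put $c^{N+1}=1$ and $\tau_{N+1}=2N\bar\eta$. Start from $x_0^i=c^i\tau_i$, and define
$$\mathcal V_k=\{x\mid \text{for some } s\in\mathbb R,\ x^i=c^i(\tau_i-s)\text{ for all } i\ge k\}.$$

For $k\le N$, a feasible point of $\mathcal V_k$ has $s\le k\bar\eta$. Operation (F) does not leave $\mathcal V_k$. For $k<N$, the argument of an operation (P) has $s\le(k+1)\bar\eta$, so its projection lies in $\mathcal V_{k+1}$.

Every $(N,0,\bar\eta)$-run therefore returns a point with $f(x)\ge N\bar\eta$. The minimizer is $0$ and $\|x_0\|^2=4N^2\bar\eta^2+O(\varepsilon^2)$. Letting $\varepsilon\to0$ shows that no guarantee better than $D^2/(4N\bar\eta)$ is possible. For $\bar\eta=1/L$, this is exactly the guarantee of projected gradient.

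### 3.1 A Cube that Blocks Extrapolation

We now show that a cube can reduce arbitrary feasible momentum to convex combinations of gradient steps.

Fix a symmetric $d\times d$ matrix $\Lambda$, vectors $b,\xi_0,\bar\xi\in\mathbb R^d$, and numbers $h>0$ and $\mu\ge0$. Put $Z=I-h\Lambda$ and
$$\mathcal T(C)=\operatorname{conv}\big(C\cup(ZC+[0,h]\,b)\big),\qquad C_0=\{\xi_0\},\qquad C_{k+1}=\mathcal T(C_k).$$
The set $\mathcal T(C)$ contains $\xi-\eta(\Lambda\xi-\omega b)$ whenever $\xi\in C$, $\eta\in[0,h]$ and $\omega\in[0,1]$.

**Lemma 3.2.** For every $K\ge0$ and $\varepsilon>0$ there are an axis-parallel cube $\mathcal B\subset\mathbb R^p$, a matrix $U\in\mathbb R^{d\times p}$ and linear subspaces $\operatorname{range}(U^\top)=V_0\subseteq\dots\subseteq V_K$ with the following properties.

- **(a)** $\|U\|\le1+\varepsilon$ and $U^\top\xi_0\in\mathcal B$. Some $\bar x\in\mathcal B$ satisfies $U\bar x=\bar\xi$ and $\|\bar x\|\le\|\bar\xi\|+\varepsilon$.
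- **(b)** If $x\in\mathcal B\cap V_K$, then $\operatorname{dist}(Ux,C_K)\le\varepsilon$.
- **(c)** Let $k<K$, and let $z$ be a convex combination of points
$$x-\eta\big[\mu x+U^\top((\Lambda-\mu I)Ux-\omega b)\big],\qquad x\in\mathcal B\cap V_k,\ \eta\in[0,h],\ \omega\in[0,1].$$
Then $\Pi_{\mathcal B}[z]\in V_{k+1}$.

*Proof.* The map $\mathcal T$ is continuous in the Hausdorff distance. Working backwards from $k=K$, we can therefore choose polytopes $P_k=\{\xi\mid H_k\xi\ge l_k\}$ such that
$$C_k\subset\operatorname{int}P_k,\qquad \mathcal T(P_k)\subset\operatorname{int}P_{k+1}\quad(k<K),$$
and $P_K$ lies within distance $\varepsilon/2$ of $C_K$. These polytopes are nested. Choose $R$ with $P_K\cup\{\bar\xi\}\subset(-R,R)^d$.

Write $x=(\xi,t_0,\dots,t_K)$, where $t_k$ has the size of $l_k$. For small $\delta>0$, define
$$\mathcal B=\{x\mid\|\xi\|_\infty\le R,\ \ \delta l_k\le t_k\le\delta l_k+2R\mathbf 1\ \text{ for all }k\},$$
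$$Ux=\xi+\delta\sum_kH_k^\top t_k,\qquad V_k=\{x\mid t_i=\delta H_i\xi\ \text{ for all } i\ge k\}.$$
Property (a) holds with $\bar x=(\bar\xi-\delta^2\sum_kH_k^\top l_k,\ \delta l_0,\dots,\delta l_K)$.

Uniformly on $\mathcal B$ we have $Ux=\xi+O(\delta)$. Moreover, $x\in\mathcal B\cap V_k$ implies $\xi\in P_k$. This gives (b).

Each point displayed in (c) lies in $V_k$. Its first component is $\xi-\eta(\Lambda\xi-\omega b)+O(\delta)$, which belongs to $P_{k+1}$ for small $\delta$. By convexity, $z$ has both properties too. Hence the components $\xi,t_{k+1},\dots,t_K$ of $z$ already satisfy their bounds. The projection acts coordinatewise and leaves them unchanged, which proves (c). ∎

### 3.2 The Hard Instance

The instance is a chain of identical blocks. Crossing one block takes either one exterior operation or $K+1$ projected gradient steps. The next lemma provides the block. We write $\|\xi\|_\Lambda^2=\langle\xi,\Lambda\xi\rangle$.

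**Lemma 3.3.** Let $h\ge4$ and $\xi_0=0$, and suppose that $K=0$ or $K\ge\sqrt h$. Put $B=4$ in the first case and $B=5K\sqrt h$ in the second. There are $\Lambda=\operatorname{diag}(0,\lambda_1,\dots,\lambda_K)$ with $0\preceq\Lambda\preceq I$, and $b=(b^0,\dots,b^K)$ with $b^0=B^{-1/2}$ and $\|b\|\le1/2$, such that
$$\langle b,\xi\rangle\le1+\|\xi\|_\Lambda\qquad\text{for all }\xi\in C_K. \tag{3}$$

*Proof.* The case $K=0$ is trivial. Otherwise put $\kappa=K/\sqrt h\ge1$. Take $a$ and the nodes $\lambda_i$ from Lemma 2.4, and set $(b^i)^2=\sqrt a/(4K)$ for $i\ge1$. Then $\|b\|^2=\sqrt a/4+1/(5\kappa h)\le1/4$. Lemma 2.4 and the Cauchy–Schwarz inequality give
$$\sum_{i\ge1}b^i\xi^i\le\tfrac12\|\xi\|_\Lambda. \tag{4}$$

By induction, every $\xi\in C_K$ has the form $hQ(Z)b$, where $Q(\zeta)=\sum_{i<K}c_i\zeta^i$ and $c_i\in[0,1]$. By Lemma 2.4,
$$\|\xi\|_\Lambda^2\ge h^2a\cdot\frac{\sqrt a}{4K}\cdot\frac{\|Q\|_h^2}{2}\ge\frac{\|Q\|_h^2}{4\kappa^2}.$$

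If $Q(1)\le\|Q\|_h$, it follows that $Q(1)\le2\kappa\|\xi\|_\Lambda$. Otherwise Lemma 2.3 gives $Q'(1)\le2\kappa Q(1)$. Since
$$Q(1)^2=\sum_ic_i^2+2\sum_ic_i\sum_{l<i}c_l\le Q(1)+2Q'(1),$$
we then have $Q(1)\le1+4\kappa\le5\kappa$. In both cases
$$b^0\xi^0=\frac{Q(1)}{5\kappa}\le1+\frac25\|\xi\|_\Lambda .$$
Adding (4) proves (3). ∎

*Proof of Theorem 2.2, part 1.* Rescaling the variables and the objective preserves $q$ and the ratio between the error and $LD^2$. We may therefore take $L=5$ and $\bar\eta=q/5$, and choose $D$ freely. Put $h=4q$ and
$$(K,J)=\begin{cases}(\lceil N/(M+1)\rceil,\ 4M+2)&\text{if }N\ge2(M+1)\sqrt q,\\ (0,\ 2N+2)&\text{otherwise.}\end{cases}$$
Let $\Lambda,b,B$ be given by Lemma 3.3.

*The objective.* Define
$$\ell(\xi)=\sqrt{1+\|\xi\|_\Lambda^2}-1-\langle b,\xi\rangle .$$
This function is convex and $\frac32$-Lipschitz, and $\ell(0)=0$. Its gradient is 1-Lipschitz and has the form $\chi\Lambda\xi-b$ with $\chi\in(0,1]$. By (3), $\ell\ge-2$ on $C_K$.

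For $s\in\mathbb R^{J+1}$, let $\operatorname{smax}(s)$ be the maximum of $\langle\omega,s\rangle-\frac12\|\omega\|^2$ over the unit simplex. This function is convex and nondecreasing. Its gradient $\omega$ is the projection of $s$ onto the simplex, so it is 1-Lipschitz and
$$\omega_i=0\quad\text{whenever}\quad s_i\le\max_js_j-1. \tag{5}$$
Also $\operatorname{smax}(s)\ge\max_js_j-\frac12$, with equality if one entry exceeds all the others by at least 1. Set
$$\Phi(\xi_1,\dots,\xi_J)=\frac12\sum_{j=1}^J\|\xi_j\|_\Lambda^2+\operatorname{smax}\big(\ell(\xi_1)-4,\ \ell(\xi_2)-8,\ \dots,\ \ell(\xi_J)-4J,\ -4(J+1)\big).$$
Then $\Phi$ is convex, and its gradient has Lipschitz constant at most $1+1+\frac94=\frac{17}4$.

Apply Lemma 3.2 with $\mu=0$, $\xi_0=0$, $\bar\xi=((4J+1)\sqrt B,0,\dots,0)$ and small $\varepsilon$. Writing $x_{[j]}$ for the $j$-th block of $x$, take
$$\Omega=\mathcal B^J,\qquad x_0=0,\qquad f(x)=\Phi(Ux_{[1]},\dots,Ux_{[J]}).$$
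The gradient of $f$ is 5-Lipschitz. The point $(\bar x,\dots,\bar x)$ attains the global minimum $f^\star=-4(J+1)-\frac12$. Its squared norm is at most $D^2:=25J^3B$, so the instance is admissible.

*Progress of a run.* Let $\mathcal V_{j,k}$ be the subspace in which the blocks before $j$ are arbitrary, block $j$ lies in $V_k$, and the blocks after $j$ vanish. These subspaces increase in lexicographic order, and the run starts in $\mathcal V_{1,0}$. The $i$-th block of $\nabla f(y)$ is
$$U^\top\big[(1+\omega_i\chi_i)\Lambda Uy_{[i]}-\omega_ib\big]\in V_0. \tag{6}$$

Suppose that $\mathcal V\subseteq\mathcal V_{j,k}$. If $y\in\Omega\cap\mathcal V_{j,k}$, then Lemma 3.2(b) gives
$$\ell(Uy_{[j]})\ge-3. \tag{7}$$
By (5), $\omega_i=0$ for all $i>j$, so the blocks of $\nabla f(y)$ after $j$ vanish. We examine each operation.

- Operation (F) stays in $\mathcal V_{j,k}$.
- Operation (P) leaves the blocks after $j$ equal to zero, so its result lies in $\mathcal V_{j+1,0}$. By (6), each gradient step on block $j$ has the form in Lemma 3.2(c), with steplength $\eta(1+\omega_j\chi_j)\le2\bar\eta\le h$. If $k<K$, the result therefore lies in $\mathcal V_{j,k+1}$.
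- Operation (E) stays in $\mathcal V_{j+1,0}$. This is clear for a projection. For a gradient, $y_{[j+1]}=0$ and (5) give $\omega_i=0$ for $i>j+1$, while block $j+1$ of the gradient lies in $V_0$.

If $K>0$, the final index satisfies $j\le1+M+N/(K+1)<2M+2$. If $K=0$, it satisfies $j\le N+1$. In both cases $j\le J/2$.

*The error.* By (7), the returned point has $f(x)\ge-4j-\frac72$. Hence $f(x)-f^\star\ge2J$, and
$$\frac{f(x)-f^\star}{LD^2}\ge\frac{2}{125J^2B}.$$
If $K>0$, then $K\le\frac32N/(M+1)$, so $J^2B\le240N(M+1)\sqrt q$. If $K=0$, then $J^2B\le64N^2$ and $N<2(M+1)\sqrt q$. In both cases $J^2B\le240N\min\{N,(M+1)\sqrt q\}$, which proves the claim. ∎

For $M=0$, a single quadratic block also limits the linear rate.

**Proposition 3.4.** Let $N\ge1$, $L\bar\eta\ge1$ and $0<\mu\le1/(8\bar\eta)$. There is an admissible instance, with $f$ a $\mu$-strongly convex quadratic and $\Omega$ a cube, on which every $(N,0,\bar\eta)$-run returns a point with
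$$f(x)-f^\star\ge\frac{\mu D^2}{8}\exp\big(-12N\mu\sqrt{\bar\eta/L}\big).$$

*Proof.* Take $L=1$, $h=4\bar\eta$ and $s=N\mu\sqrt{\bar\eta}$. Use Lemma 2.4 with $N+1$ nodes. Put $\Lambda=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_{N+1})$, $b=\bar\xi=0$, and
$$\xi_0^0=\frac D2,\qquad(\xi_0^i)^2=\frac{D^2\sqrt a}{2(N+1)\lambda_i}\quad(i\ge1).$$
Then $\|\xi_0\|^2\le\frac34D^2$. Every $\xi\in C_N$ equals $Q(Z)\xi_0$, where $Q$ has degree at most $N$, nonnegative coefficients and $Q(1)=1$.

If $\|Q\|_h>1$, Lemma 2.4 gives
$$\tfrac12\|\xi\|_\Lambda^2\ge\frac{D^2\sqrt a}{8(N+1)}\ge\frac{\mu D^2}{23s}.$$
Otherwise, Jensen's inequality, Lemma 2.3 and $h\mu\le\frac12$ give $Q(1-h\mu)\ge(1-h\mu)^{Q'(1)}\ge4^{-4s}$. In both cases
$$\tfrac12\|\xi\|_\Lambda^2>\frac{\mu D^2}8e^{-12s}\qquad\text{on the compact set }C_N. \tag{8}$$

Apply Lemma 3.2 with $K=N$, and take $\Omega=\mathcal B$, $x_0=U^\top\xi_0$ and
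$$f(x)=\tfrac12\langle Ux,(\Lambda-\mu I)Ux\rangle+\tfrac\mu2\|x\|^2 .$$
Since $f(\bar x)\le\mu\varepsilon^2/2$, the minimizer has norm at most $\varepsilon$. Since $\mu I\preceq\Lambda\prec I$, the instance is admissible for small $\varepsilon$.

Gradients at points of $V_k$ lie in $V_k$, so by (c) the run stays in $V_N$. Finally, $f(x)\ge\frac12(1+\varepsilon)^{-2}\|Ux\|_\Lambda^2$. For small $\varepsilon$, the claim follows from (b) and (8). ∎

## 4. A Method Attaining the Bound

### 4.1 Algorithmic Scheme

Lemma 3.2 suggests relying on convex combinations between exterior operations. Algorithm 1 does so, with a steplength that grows from $1/L$ to about $\bar\eta$.

Its parameters are defined by $\eta_0=1/L$, $\beta_0=1/12$ and
$$\beta_{j+1}=\frac1{12\sqrt{L\eta_j}},\qquad\theta_j=\frac{\beta_j}{(1-\beta_j)(1-\beta_{j+1})},\qquad\eta_{j+1}=\eta_j\Big(1+\frac{\nu_j\theta_j}{1-\theta_j}\Big).$$
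We use $\nu_j=1/6$ until the first index $j^\star$ at which this would give $\eta_{j+1}>\bar\eta$. We use $\nu_j=0$ for all $j\ge j^\star$. Put $m_j=1$ for $j<j^\star$ and $m_j=1/2$ otherwise, and let
$$r_j=(1-\theta_j)\frac{\eta_{j+1}}{\eta_j}=1-(1-\nu_j)\theta_j .$$

> **Algorithm 1** (feasible momentum cycle). Input: $x\in\Omega$ and $K\ge1$.
>
> 1. Set $w_0=x$, $G_0=\nabla f(x)$ and $v_0=z_0=\Pi_\Omega[w_0-\eta_0G_0]$.
> 2. For $j=0,\dots,K-2$, set
>    - $y_j=(1-\beta_{j+1})v_j+\beta_{j+1}z_j$ and $w_{j+1}=(1-\theta_j)w_j+\theta_jy_j$;
>    - $G_{j+1}=(1-\theta_j)G_j+\theta_j\nabla f(y_j)$ (*averaged version*), or $G_{j+1}=\nabla f(w_{j+1})$ (*plain version*);
>    - $z_{j+1}=\Pi_\Omega[w_{j+1}-\eta_{j+1}G_{j+1}]$ and $v_{j+1}=(1-\beta_{j+1})v_j+\beta_{j+1}z_{j+1}$;
>    - $p_j=r_j(z_j-w_j)-(z_{j+1}-w_{j+1})$.
> 3. Return a point $x^+$ of least objective value among $v_0,\dots,v_{K-1}$, and $\hat x=x-\frac16\big(4(x-z_0)+\sum_jm_jp_j\big)$.

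The points $v_j,y_j,w_j$ are convex combinations of $x$ and of projected points, so they are feasible without any test. Both versions perform $K$ operations of type (P). They coincide when $f$ is quadratic.

The main update can be written as
$$w_{j+1}=w_j+\theta_j(v_j-w_j)+\theta_j\beta_{j+1}\big((z_j-w_j)-(v_j-w_j)\big).$$
Since $\beta_{j+1}\approx\theta_j$, this is essentially the curve (2) with its two directions exchanged. The momentum $v_j-w_j$ is the initial velocity, and the projected gradient direction $z_j-w_j$ determines the endpoint.

Exterior operations are used only between cycles.

> **Algorithm 2.** Input: $x_0\in\Omega$, $N$ and $M$.
>
> 1. Set $T=\min\{M+1,\lceil N/2\rceil\}$, $K=\lfloor(N+1)/T\rfloor-1$ and $u_0=x_0$.
> 2. For $k=0,\dots,T-1$:
>    - set $\tau_k=2/(k+2)$ and $c_k=(1-\tau_k)x_k+\tau_ku_k$;
>    - run the averaged version of Algorithm 1 from $\Pi_\Omega[c_k]$, obtaining $x^+$ and $\hat x$;
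>    - set $x_{k+1}=x^+$ and $u_{k+1}=u_k+(\hat x-c_k)/\tau_k$.
> 3. Return $x_T$.

The point $c_0=x_0$ needs no projection. Thus Algorithm 2 uses $T-1\le M$ exterior operations, and $TK+T-1\le N$ charged operations in total.

### 4.2 Convergence Analysis

Define
$$a_j=\theta_j\eta_{j+1},\qquad A_0=\frac4L,\qquad A_{j+1}=\frac{a_j}{\beta_{j+1}},\qquad\Gamma_K=A_0+\sum_{j=0}^{K-2}m_ja_j .$$
The following estimates are checked in Appendix A.

**Lemma 4.1.** For all $j$,
$$\beta_j\le\tfrac1{12},\qquad\beta_j\le\theta_j\le\tfrac65\beta_j,\qquad La_j\beta_{j+1}\le\tfrac12,\qquad0\le A_{j+1}-a_j\le A_j .$$
Moreover,
$$\frac{K\min\{K,\sqrt q\}}{7200L}\le\Gamma_K\le\frac{4+(K-1)\sqrt q}{L}.$$

The analysis rests on the affine functions
$$\Psi_k(u)=2\|x-u\|^2-2\|z_0-u\|^2+\sum_{j<k}m_j\Big(\langle p_j,z_{j+1}-u\rangle+\tfrac14\|z_{j+1}-z_j\|^2\Big).$$
We first bound them without using any property of $f$.

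**Lemma 4.2.** For all $u\in\mathbb R^n$ and $k\le K-1$,
$$\Psi_k(u)\le3\|x-u\|^2-\tfrac14\|z_k-u\|^2 .$$

*Proof.* Translate so that $u=0$, and put $v_{-1}=z_0$. Define
$$W^\nu(z,v,w)=\|z\|^2+(1-\nu)\|v\|^2-\nu\|w\|^2+\|v-w\|^2,\qquad W_j^\nu=W^\nu(z_j,v_{j-1},w_j).$$
We claim that, for $\nu=\nu_j$,
$$\langle p_j,z_{j+1}\rangle+\tfrac14\|z_{j+1}-z_j\|^2\le\tfrac12W_j^\nu-\tfrac12W_{j+1}^\nu. \tag{9}$$

Write $(z,v,w)=(z_j,v_{j-1},w_j)$, $\beta=\beta_j$ and $\theta=\theta_j$. Put $\alpha=\theta-\beta\in[0,\beta/5]$ and $\tilde z=z_{j+1}+p_j$. The definitions of $\theta_j$ and $r_j$ give
$$v_j=\beta z+(1-\beta)v,\qquad w_{j+1}=\alpha z+\beta v+(1-\theta)w,\qquad\tilde z=(1-\beta+\nu\theta)z+\beta v-\nu\theta w .$$
We also have
$$2\langle p_j,z_{j+1}\rangle=\|\tilde z\|^2-\|z_{j+1}\|^2-\|p_j\|^2,\qquad \tfrac12\|z_{j+1}-z\|^2\le\|p_j\|^2+\|\tilde z-z\|^2 .$$
It therefore suffices to prove
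$$W^\nu(\tilde z,v_j,w_{j+1})-W^\nu(z,v,w)+\|\tilde z-z\|^2\le0. \tag{10}$$

For real weights summing to one,
$$\Big\|\sum_it_ix_i\Big\|^2=\sum_it_i\|x_i\|^2-\sum_{i<l}t_it_l\|x_i-x_l\|^2 .$$
Apply this identity to $\tilde z$, $v_j$ and $w_{j+1}$, and put $\pi=z-v$ and $s=v-w$. The terms in $\|z\|^2,\|v\|^2,\|w\|^2$ cancel, and the first three terms of $W^\nu$ change by
$$-\kappa_1\|\pi\|^2+\kappa_2\|\pi+s\|^2+\nu\beta\|s\|^2,$$
where
$$\kappa_1=\beta\big((2-\nu)(1-\beta)+\nu\beta\big)\ge\tfrac53\beta,\qquad\kappa_2=\nu\theta(1-\beta+\nu\theta)+\nu\alpha(1-\theta)\le\tfrac14\beta .$$

Next, $v_j-w_{j+1}=(\beta-\alpha)\pi+(1-\theta)s$ and $\tilde z-z=-(\beta-\nu\theta)\pi+\nu\theta s$. Hence
$$\|v_j-w_{j+1}\|^2\le\beta\|\pi\|^2+(1-\beta)\|s\|^2,\qquad\|\tilde z-z\|^2\le\tfrac\beta{12}\big(\|\pi\|^2+\|s\|^2\big).$$
The left side of (10) is thus at most
$$\beta\big(-\tfrac53+\tfrac12+1+\tfrac1{12}\big)\|\pi\|^2+\beta\big(\tfrac12+\tfrac16-1+\tfrac1{12}\big)\|s\|^2\le0 .$$
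This proves (9).

From $\|w\|^2\le2\|v\|^2+2\|v-w\|^2$ we obtain $W^{1/6}\ge\frac12W^0\ge\frac12\|z\|^2$. Sum (9) with the weights $m_j$, using this comparison at $j=j^\star$. The result is
$$\Psi_k(0)+\tfrac14\|z_k\|^2\le\Psi_0(0)+\tfrac12W_0^{1/6}.$$
Finally, $\frac12W_0^{1/6}\le2\|z_0\|^2+\|x\|^2$, so the right side is at most $3\|x\|^2$. ∎

To treat both versions together, define $e_j$ by
$$G_{j+1}=(1-\theta_j)G_j+\theta_j(\nabla f(y_j)+e_j).$$
In the averaged version $e_j=0$.

**Lemma 4.3.** Let $\nabla f$ be $L$-Lipschitz on $\Omega$, let $u\in\Omega$ and let $k\le K-1$. Suppose that $f$ is convex on a convex set containing $u,x,z_0,\dots,z_{k-1}$. Then
$$\Gamma_{k+1}\min_{j\le k}\big(f(v_j)-f(u)\big)\le\Psi_k(u)+\sum_{j<k}m_ja_j\|e_j\|\,\|z_{j+1}-u\| .$$

*Proof.* Put $F_j=f(v_j)-f(u)$. The vector $\mathbf n_j=w_j-\eta_jG_j-z_j$ is normal to $\Omega$ at $z_j$. Hence $S_j:=\langle\mathbf n_j,z_j-u\rangle\ge0$ and $\langle\mathbf n_j,z_{j+1}-u\rangle\le S_j$.

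The descent lemma and convexity give $F_0\le\langle\nabla f(x),z_0-u\rangle+\frac L2\|z_0-x\|^2$. Substituting $\nabla f(x)=L(x-z_0-\mathbf n_0)$, we obtain
$$A_0F_0+4S_0\le\Psi_0(u). \tag{11}$$

Since $v_{j+1}-y_j=\beta_{j+1}(z_{j+1}-z_j)$, the same two facts at $y_j$ give
$$F_{j+1}\le(1-\beta_{j+1})F_j+\beta_{j+1}\langle\nabla f(y_j),z_{j+1}-u\rangle+\tfrac L2\beta_{j+1}^2\|z_{j+1}-z_j\|^2 .$$
The definitions imply $p_j=a_j(\nabla f(y_j)+e_j)+\mathbf n_{j+1}-r_j\mathbf n_j$, where $0\le r_j\le1$. Multiplying the last inequality by $A_{j+1}$ and using Lemma 4.1, we get
$$A_{j+1}F_{j+1}-(A_{j+1}-a_j)F_j+S_{j+1}-S_j\le\langle p_j-a_je_j,z_{j+1}-u\rangle+\tfrac14\|z_{j+1}-z_j\|^2. \tag{12}$$

Add (11) to the inequalities (12) for $j<k$, weighted by $m_j$. These weights are nonincreasing and at most 1. By Lemma 4.1, every $S_j$ and every $F_j$ has a nonnegative coefficient on the left. The coefficients of the $F_j$ sum to $\Gamma_{k+1}$, which proves the claim. ∎

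Together, the two lemmas show that a cycle satisfies the same inequality as an exact proximal step with parameter $\Gamma_K/6$.

**Proposition 4.4.** Let $f$ be convex with $L$-Lipschitz gradient. The averaged version of Algorithm 1 satisfies
$$\Gamma_K\big(f(x^+)-f(u)\big)\le3\|x-u\|^2-3\|\hat x-u\|^2\qquad\text{for all }u\in\Omega .$$

*Proof.* By Lemma 4.2, the quadratic $u\mapsto3\|x-u\|^2-\Psi_{K-1}(u)$ is nonnegative on $\mathbb R^n$. Its Hessian is $6I$ and its gradient vanishes at $\hat x$. It is therefore at least $3\|\hat x-u\|^2$. Now apply Lemma 4.3. ∎

*Proof of Theorem 2.2, part 2.* Let $x^\star$ be a minimizer with $\|x_0-x^\star\|\le D$, and put $E_k=f(x_k)-f^\star$. In cycle $k$, apply Proposition 4.4 with $u=(1-\tau_k)x_k+\tau_kx^\star$. We have
$$\|\Pi_\Omega[c_k]-u\|\le\tau_k\|u_k-x^\star\|,\qquad \hat x-u=\tau_k(u_{k+1}-x^\star).$$
By convexity,
$$\frac{\Gamma_K}{\tau_k^2}E_{k+1}+3\|u_{k+1}-x^\star\|^2\le\frac{\Gamma_K(1-\tau_k)}{\tau_k^2}E_k+3\|u_k-x^\star\|^2 .$$
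Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, these inequalities telescope to $E_T\le12D^2/(\Gamma_KT^2)$.

Our choices give $KT\ge N/3$ and $T\sqrt q\ge\min\{N/2,(M+1)\sqrt q\}$. By Lemma 4.1,
$$\Gamma_KT^2\ge\frac{N\min\{N,(M+1)\sqrt q\}}{64800L}.$$
Hence $E_T\le10^6\,\mathcal R$. ∎

## 5. Further Developments: Plain Directions and Curve Search

### 5.1 Plain Projected Gradient Directions

The plain version projects only points of the form $w-\eta\nabla f(w)$ with $w$ feasible, exactly as SPG and SCS do. For convex quadratics it coincides with the averaged version. A single cycle with $K=N$ and $\bar\eta=N^2/L$ therefore has error $O(LD^2/N^2)$ on any closed convex set.

For other objectives, it is enough that the Hessian varies little near the comparison point.

**Proposition 5.1.** Let $\nabla f$ be $L$-Lipschitz on $\Omega$, let $u\in\Omega$ and put $\Delta=\|x-u\|$. Let $\mathcal U$ be the closed ball with center $u$ and radius $4\Delta$. Suppose that $f$ is convex and twice continuously differentiable on $\mathcal U$, with
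$$\|\nabla^2f(y)-\nabla^2f(u)\|\le\frac1{64\Gamma_K}\qquad\text{for all }y\in\mathcal U .$$
Then the plain version satisfies $f(x^+)\le f(u)+4\Delta^2/\Gamma_K$. If $f(x^+)\ge f(u)$, then also $x^+\in\mathcal U$.

*Proof.* We may assume that $f(x^+)\ge f(u)$, so that $f(v_j)\ge f(u)$ for all $j$. We show by induction that $z_k\in\mathcal U$.

Suppose that this holds for all smaller indices. Then $w_j,y_j,w_{j+1}\in\mathcal U$ for $j<k$. The map $\phi(y)=\nabla f(y)-\nabla^2f(u)y$ is $(64\Gamma_K)^{-1}$-Lipschitz on $\mathcal U$, and
$$e_j=\frac{\phi(w_{j+1})-\phi(w_j)}{\theta_j}-\big(\phi(y_j)-\phi(w_j)\big).$$
Thus $\|e_j\|\le2\|y_j-w_j\|/(64\Gamma_K)\le\Delta/(4\Gamma_K)$. With $t=\|z_k-u\|$, Lemmas 4.2 and 4.3 give
$$0\le\Gamma_{k+1}\min_{j\le k}\big(f(v_j)-f(u)\big)\le3\Delta^2-\tfrac14t^2+\tfrac14\Delta\max\{4\Delta,t\}.$$
The right side is negative if $t>4\Delta$. Hence $z_k\in\mathcal U$, and the right side is at most $4\Delta^2$. Taking $k=K-1$ completes the proof. ∎

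### 5.2 An Accelerated Curve Search

We now allow $f$ to be nonconvex, and use a cycle to supply the second direction of the curve (2).

> **Algorithm 3.** Input: $x_0\in\Omega$, $L>0$, $\bar\eta\ge1/L$, $\delta\in(0,1)$ and $\sigma\in(0,1/2]$. Set $K=\lceil\sqrt{L\bar\eta}\rceil$. While $x_k$ is not stationary:
>
> 1. Run the plain version of Algorithm 1 from $x_k$. Set $d_k=z_0-x_k$ and $s_k=x^+-x_k$.
> 2. Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with $f(\gamma_k(t))\le f(x_k)+\sigma t\langle\nabla f(x_k),d_k\rangle$.
> 3. Set $x_{k+1}=\gamma_k(t_k)$.

The three control points of $\gamma_k$ are feasible, so the whole curve is feasible. The method evaluates no constraints and has $M=0$.

**Theorem 5.2.** Suppose that $\mathcal L_0=\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact. Then Algorithm 3 is well defined. If it does not terminate, the following statements hold.

1. For every value of the parameter $L$, each accumulation point is stationary.
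2. Let $\nabla f$ be $L$-Lipschitz on $\Omega$. Suppose that $f$ is twice continuously differentiable near an accumulation point $x^\star$, with $\nabla^2f(x^\star)\succ\mu I$ and $0<\mu\le1/\bar\eta$. Then $x_k\to x^\star$. From some iteration on, reducing $f(x_k)-f(x^\star)$ by a factor $\epsilon\le1/2$ takes
$$O\big(\mu^{-1}\sqrt{L/\bar\eta}\,\log(1/\epsilon)\big)$$
projections.
3. Let $f$ be convex, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. Put $D=\operatorname{diam}\mathcal L_0$ and $E_0=f(x_0)-f^\star$. An error $\epsilon\le E_0/2$ is reached within
$$O\Big(\frac{D^2}{\epsilon}\sqrt{L/\bar\eta}+\sqrt{L\bar\eta}\,(1+\rho D\bar\eta)\log\frac{E_0}\epsilon\Big)$$
projections.

The implied constants are absolute.

*Proof.* The projection inequality gives $\langle\nabla f(x_k),d_k\rangle\le-L\|d_k\|^2<0$. Since $\gamma_k'(0)=d_k$, the search terminates and the iterates stay in $\mathcal L_0$.

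*Part 1.* The points $v_0,\dots,v_{K-1}$ depend continuously on $x_k$, so $d_k$ and $s_k$ are bounded. By uniform continuity of $\nabla f$ on bounded sets,
$$f(\gamma_k(t))-f(x_k)=t\langle\nabla f(x_k),d_k\rangle+o(t)$$
uniformly in $k$. Along a subsequence converging to a nonstationary point, $\|d_k\|$ stays bounded away from zero, and hence so does $t_k$. The Armijo condition then forces $f(x_k)\to-\infty$, a contradiction.

In parts 2 and 3 we have $f(x^+)\le f(z_0)\le f(x_k)+\frac12\langle\nabla f(x_k),d_k\rangle$. Thus $t_k=1$ and $x_{k+1}=x^+$. Lemma 4.1 gives $\bar\eta/7200\le\Gamma_K\le5\bar\eta$.

*Part 2.* Put $E_k=f(x_k)-f(x^\star)$, which is nonnegative by monotonicity. Choose a ball of radius $5r$ around $x^\star$ on which $\nabla^2f\succeq\mu I$ and any two Hessians differ by at most $1/(64\Gamma_K)$. Since $x^\star$ is stationary, feasible points of this ball satisfy
$$f(y)-f(x^\star)\ge\tfrac\mu2\|y-x^\star\|^2. \tag{13}$$

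Some iterate has $\|x_k-x^\star\|\le r$ and $E_k\le\mu r^2/2$. Proposition 5.1 with $u=x^\star$ gives $\|x_{k+1}-x^\star\|\le4r$. By (13) and monotonicity, $x_{k+1}$ has the same two properties as $x_k$, and so do all later iterates.

Now use Proposition 5.1 with $u=x_k+t(x^\star-x_k)$ and $t=\mu\Gamma_K/16\le1$. Together with (13), it gives
$$E_{k+1}\le(1-t)E_k+\frac{8t^2}{\mu\Gamma_K}E_k=\Big(1-\frac{\mu\Gamma_K}{32}\Big)E_k .$$
Each iteration uses $K\le2\sqrt{L\bar\eta}$ projections, which proves the bound. Convergence of $x_k$ follows from (13).

*Part 3.* Let $x^\star$ be a minimizer and $E_k=f(x_k)-f^\star$. Use the same point $u$, with
$$t=\min\Big\{1,\ \frac{\Gamma_KE_k}{8D^2},\ \frac1{256\rho D\Gamma_K}\Big\}.$$
Proposition 5.1 gives $E_{k+1}\le(1-t/2)E_k$. If the middle term attains the minimum, $1/E_k$ increases by at least $\Gamma_K/(16D^2)$. Otherwise $\log E_k$ decreases by at least $1/(2+512\rho D\Gamma_K)$. Counting the two kinds of iterations and multiplying by $K$ proves the claim. ∎

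**Remark.** With $\bar\eta=1/\mu$, part 2 gives $O(\sqrt{L/\mu}\,\log(1/\epsilon))$ projections, the order of Polyak's local rate without constraints. It requires no constraint qualification, strict complementarity or smoothness of the boundary. For $\bar\eta\le1/(8\mu)$, Proposition 3.4 shows that the rate in part 2 is optimal among dimension-independent guarantees with $M=0$.

## 6. Conclusions

We determined, up to absolute constants, the best accuracy that feasible momentum can reach for a given number of projections, number of exterior operations and largest steplength. With steplengths of order $1/L$, no curve search or momentum rule can replace the projection of the momentum, even on a cube. Longer steps recover a factor $\sqrt{L\bar\eta}$, and a curve search with automatically feasible trial points realizes this gain.

The lower bounds concern methods that stay in the affine span of what they have computed, in high dimension. Our constants are conservative, and the methods have not been tested numerically. One question remains open: for convex objectives with only a Lipschitz gradient, our upper bound projects averages of gradient steps, and we do not know whether plain steps suffice.

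## Appendix A. Supplementary Mathematical Proofs

We write $T_i$ for the Chebyshev polynomials. We use Markov's inequality [19]: if a polynomial of degree at most $K$ is bounded by 1 in modulus on an interval of length $l$, then its derivative is bounded there by $2K^2/l$.

### Proof of Lemma 2.3

We may assume that $Q(\zeta)=\sum_ic_i\zeta^i$ with $\sum_ic_i=1$. Put $P=\sum_ic_iT_i$. Then $|P|\le1$ on $[-1,1]$, and
$$P\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac{Q(\zeta)+Q(\zeta^{-1})}2 .$$
For $\zeta\in[1-h,-1]$, both values of $Q$ on the right have modulus at most 1. Hence $|P|\le1$ on $[-w,1]$, where $w=\frac12\big(h-1+\frac1{h-1}\big)$. This interval has length $h^2/(2(h-1))\ge h/2$. By the inequalities of Jensen and Markov,
$$Q'(1)^2\le\sum_ic_ii^2=P'(1)\le\frac{4K^2}h .\qquad∎$$

### Proof of Lemma 2.4

The nodes are $\lambda_i=\frac{1+a}2-\frac{1-a}2s_i$, where the $s_i$ are the zeros of $T_K$. Let $\cosh\varphi=\frac{1+a}{1-a}$ with $\varphi>0$, so that $\sinh\varphi=\frac{2\sqrt a}{1-a}$. Then
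$$\sum_i\frac1{\lambda_i}=\frac2{1-a}\cdot\frac{T_K'(\cosh\varphi)}{T_K(\cosh\varphi)}=\frac{K\tanh(K\varphi)}{\sqrt a}\le\frac K{\sqrt a}.$$

As $\lambda=\frac{1+a}2-\frac{1-a}2s$ ranges over $[a,1]$, the point $1-h\lambda$ ranges over $[1-h,-1]$. Write $Q(1-h\lambda)=\sum_{k<K}c_kT_k(s)$. Discrete orthogonality gives
$$\frac1K\sum_iQ(1-h\lambda_i)^2=c_0^2+\frac12\sum_{k\ge1}c_k^2 .$$
By the Cauchy–Schwarz inequality,
$$\|Q\|_h^2\le\Big(\sum_k|c_k|\Big)^2\le(2K-1)\Big(c_0^2+\frac12\sum_{k\ge1}c_k^2\Big),$$
and the second claim follows. ∎

### Proof of Lemma 4.1

The sequence $\beta_j$ is nonincreasing, with $\beta_0=\beta_1=1/12$. Hence $\beta_j\le\theta_j\le(12/11)^2\beta_j\le\frac65\beta_j$.

Put $\varrho_j=\eta_{j+1}/\eta_j$ and $\varrho_{-1}=1$. Then $1\le\varrho_j\le1+\beta_j/4\le49/48$ and $\beta_j/\beta_{j+1}=\sqrt{\varrho_{j-1}}$. It follows that
$$\frac{\sqrt{L\eta_j}}{12L}=\beta_{j+1}\eta_j\le a_j\le2\beta_{j+1}\eta_j. \tag{14}$$
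This gives $La_j\beta_{j+1}\le1/72$ and the upper bound on $\Gamma_K$.

Next,
$$A_{j+1}-a_j=\frac{\eta_{j+1}\sqrt{\varrho_{j-1}}}{1-\beta_j}\ge0 .$$
For $j=0$ this is less than $A_0$. For $j\ge1$ we have $A_j\ge\eta_j/((1-\beta_{j-1})(1-\beta_j))$, and so
$$\frac{A_{j+1}-a_j}{A_j}\le\varrho_j\sqrt{\varrho_{j-1}}\,(1-\beta_{j-1})\le\Big(1+\frac{\beta_{j-1}}4\Big)^{3/2}(1-\beta_{j-1})\le1 .$$

For $j<j^\star$ we have $\varrho_j-1\ge\beta_{j+1}/6$. Therefore
$$\sqrt{L\eta_{j+1}}-\sqrt{L\eta_j}=\sqrt{L\eta_j}\,\frac{\varrho_j-1}{1+\sqrt{\varrho_j}}\ge\frac1{150}.$$
For $j\ge j^\star$ we have $\eta_j\ge\frac{48}{49}\bar\eta$. Thus $\sqrt{L\eta_j}\ge\min\{j+2,\sqrt q\}/150$ for all $j$. By (14) and $m_j\ge1/2$,
$$\Gamma_K\ge\frac1{3600L}\sum_{i=1}^K\min\{i,\sqrt q\}\ge\frac{K\min\{K,\sqrt q\}}{7200L}.\qquad∎$$
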